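# A Bounded-Influence Ridge Estimator That Is Nearly Minimax at Every Design, with Thresholds for Good Leverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded-influence estimators give up information at high-leverage observations. This paper asks how much must be given up at a given design if inserting or deleting one observation may never move the estimate of $a^\top\beta$ by more than $\Delta$. The errors have a known symmetric unimodal density with finite mean, and either the target is bounded or a ridge penalty is present. Under exponential loss with scale $\tau$, the minimax risk is determined at every design, up to a design-free additive remainder of order $p(\Delta+\tau\log n)$. The answer is the Legendre transform of a sum of bounded losses. One estimator, the value of a game between two coefficient vectors, attains it to that accuracy at all designs.

For normal errors, fixed $p$, a compact parameter set and $\Delta=\Gamma/n$, the same estimator is asymptotically minimax in mean squared error. This holds under a condition that is, apart from its boundary case, necessary for consistency. In that setting, a cluster of $m=o(n)$ good-leverage points at distance $L\to\infty$ can improve the rate in its direction if $m/\sqrt n\to\infty$ and $\lim\sqrt{2/\pi}\,\Delta mL>1$. It cannot if $m=O(\sqrt n)$ or the limit is below one. No efficient algorithm is given.

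**Keywords:** bounded influence; good leverage; minimax estimation; ridge regression; stability

## 1. Introduction

Regression with contaminated, collinear data is commonly handled by combining a ridge penalty with a loss that limits the effect of each observation. The ATLAS-Ridge estimator of Junaid et al. [1] narrows a redescending score at high-leverage points, and its influence function is bounded when its tuning is fixed. That study reports two difficulties. The estimator performs worst under good leverage, which is attributed to bounded influence itself. Also, on one dataset, the displacement caused by deleting suspect observations rises from 0.175% to 11.558% when the tuning is recomputed.

These findings suggest a question. Suppose the displacement of the complete procedure must be bounded on every data set. How much accuracy must be lost at a given design, and can one procedure lose no more than that at all designs? Existing results leave three gaps.

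First, the Hampel–Krasker theory [2,3] is asymptotic and compares asymptotically linear estimators. It controls neither finite deletions nor small groups of remote points. The finite-sample minimax theorems of Huber [4] and Rieder [5] concern one parameter and contamination neighborhoods. Stefanski [6] shows that high-breakdown estimators can be very inefficient at some designs.

Second, recent work on sensitivity constraints mostly gives rates. Chakraborty, Luo and Barber [7] find the exact constrained minimax risk for the mean of a bounded scalar variable, and sharp or nearly sharp rates in other problems. Their general lower bound is the larger of a coupling bound and the unconstrained risk, so it does not measure how the two interact. Iverson et al. [8] obtain nearly sharp rates for a related notion of sensitivity in Gaussian mean estimation.

Third, the closest instance-optimality results, those of McMillan, Smith and Ullman [9] for differential privacy, hold up to constant factors and treat one-dimensional problems such as one-parameter exponential families.

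The present paper (i) gives a finite-sample formula for the constrained minimax risk, with leading constant one and an additive remainder, and an estimator that attains it at all designs; (ii) shows that, for normal errors and under a consistency condition, this estimator attains the Hampel–Krasker variance while its bound on displacement holds on every data set; and (iii) locates, in the same setting, the thresholds at which a good-leverage cluster becomes usable.

Several ingredients are borrowed. Clipped likelihood ratios are due to Huber [10] and underlie optimal private tests [11]. Matching exponential moments to a two-point modulus follows Juditsky and Nemirovski [12]. Games between two parameter values appear in [13,14], where the estimate is the minimizing parameter. Here the estimate is the value of the game, which is what makes it stable.

Section 2 sets out the framework, Section 3 the loss, and Section 4 the estimator and its properties. Section 5 treats good leverage, and Section 6 concludes. The Supplementary Materials contain the remaining proofs.

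## 2. Model and Contamination Framework

Consider the model

$$y_i=x_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n,\qquad \beta\in\Theta\subset\mathbb R^p .\tag{1}$$

The design $X$ is arbitrary and need not have full rank. The target is $a^\top\beta$ with $a\ne0$. Fix $\Delta,\tau>0$ and $k\ge0$, and put $J(\beta)=\tau k\|\beta\|^2/2$. Write $[z]_c$ for $z$ clipped to $[-c,c]$.

**Assumption 1.** *The errors are independent with a continuous, positive, even density $g$ that is nonincreasing on $[0,\infty)$, and $A=g(0)\,\mathbb E|\varepsilon|<\infty$. The set $\Theta$ is nonempty, closed, convex and symmetric about zero. If $k=0$, then $a^\top\beta$ is bounded on $\Theta$.*

An estimator is a measurable real function of a finite multiset $D$ of points $(x,y)$. It is **$\Delta$-stable** if

$$|T(D\cup\{(x,y)\})-T(D)|\le\Delta\qquad\text{for all }D,\ x,\ y.\tag{2}$$

Any $m$ insertions or deletions, including vertical outliers and bad-leverage points, then move it by at most $m\Delta$. Replacing one observation moves it by at most $2\Delta$.

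Accuracy at the design $X$ is measured by

$$R(T,X)=\sup_{\beta\in\Theta}\ \max_{\pm}\Big\{\tau\log\mathbb E_\beta\, e^{\pm(T-a^\top\beta)/\tau}-J(\beta)\Big\}.\tag{3}$$

The term $J$ is an allowance for shrinkage bias. When $k=0$, an unbiased normal estimator with variance $v$ has risk $v/(2\tau)$. For a stable estimator, Markov's inequality shows that with probability at least $1-\alpha$ the error after $m$ adversarial insertions or deletions is at most $R(T,X)+J(\beta)+\tau\log(2/\alpha)+m\Delta$.

## 3. A Bounded Loss Family

Put $\kappa=\Delta/\tau$. For $\theta\in\mathbb R$, let $g_\pm(z)=g(z\mp\theta)$ and $\ell=\frac12\log(g_+/g_-)$. Define the score and the loss by

$$\psi(\theta,z)=[\tau\ell(z)]_\Delta,\qquad \rho(\theta)=-\tau\log\int e^{\psi(\theta,z)/\tau}g_-(z)\,dz .\tag{4}$$

The score is odd in $z$, so the integral also equals $\int e^{-\psi/\tau}g_+$. Averaging the two expressions gives

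$$e^{-\rho(\theta)/\tau}=\int\sqrt{g_+g_-}\,\cosh\{(|\ell|-\kappa)_+\}.\tag{5}$$

For standard normal errors, $\psi(\theta,z)=[\tau\theta z]_\Delta$.

**Lemma 1.** *Under Assumption 1, $0\le\rho\le\Delta$. For standard normal errors, $\rho(\theta)\le\tau\theta^2/2$. If in addition $\tau\ge\Delta$, then up to absolute constants*

$$\rho(\theta)\asymp\min\{\tau\theta^2,\ \Delta|\theta|,\ \Delta\}.\tag{6}$$

The loss measures what one observation can contribute toward separating two fitted values that are $2|\theta|$ apart. In the quadratic range it contributes its full information. In the linear range it contributes essentially the sign of its residual. In the flat range it counts as one vote, however remote it is.

## 4. The Game-Value Estimator

### 4.1. Definition

For $b,b'\in\Theta$, let

$$Q_D(b,b')=\frac{a^\top(b+b')}2+\frac{J(b)-J(b')}2+\sum_{(x,y)\in D}\Big[\frac\tau2\log\frac{g(y-x^\top b')}{g(y-x^\top b)}\Big]_\Delta .$$

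Each summand equals $\psi\big(x^\top(b'-b)/2,\ y-x^\top(b+b')/2\big)$. The estimator is

$$\widehat T(D)=\inf_{b\in\Theta}\ \sup_{b'\in\Theta}\ Q_D(b,b').\tag{7}$$

**Proposition 1 (Stability).** *Under Assumption 1, $\widehat T$ is a finite, $\Delta$-stable estimator.*

**Proof.** Symmetry gives $\widehat T(\emptyset)=0$, and one observation changes $Q_D$ by at most $\Delta$, uniformly in $(b,b')$. The inner supremum is lower semicontinuous in $(D,b)$ and $\Theta$ is $\sigma$-compact, so $\widehat T$ is measurable. ∎

### 4.2. Computation

Take standard normal errors, $\Theta=\mathbb R^p$ and $k>0$, and remove the clipping. The game then separates into two quadratic problems. Completing the squares gives $\widehat T=a^\top(X^\top X+kI)^{-1}X^\top y$, the ridge estimate. With clipping the game is nonconvex, and no practical algorithm is offered here.

The definition involves no preliminary fit and no scatter estimate. For $N(0,\sigma^2)$ errors the score depends on $(\tau,\sigma)$ only through $\tau/\sigma^2$. The estimator computed with nominal scale one therefore satisfies Theorem 1 for every $\sigma$, with $(\tau,k)$ replaced by $(\tau\sigma^2,k/\sigma^2)$.

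### 4.3. Theoretical Properties

Define

$$r(X)=\sup_{h\in\Theta}\Big\{a^\top h-J(h)-\sum_{i=1}^n\rho(x_i^\top h)\Big\},\qquad \xi_n=4p\Delta+\tau\{1+p\log(20An^5)\}.\tag{8}$$

**Theorem 1 (Minimax risk at every design).** *Under Assumption 1, for every $n\ge1$ and every design $X$,*

$$r(X)\ \le\ \inf_{T\ \Delta\text{-stable}}R(T,X)\ \le\ R(\widehat T,X)\ \le\ r(X)+\xi_n .\tag{9}$$

*The infimum includes estimators tailored to $X$.*

The upper bound uses the following maximal inequality, proved in Section S2.

**Lemma 2.** *Under Assumption 1, let $W(\varepsilon)=\sup_{h\in\Theta}\{a^\top h-J(h)+\sum_i\psi(x_i^\top h,\varepsilon_i-x_i^\top h)\}$. Then $\tau\log\mathbb Ee^{W/\tau}\le r(X)+\xi_n$.*

**Proof of Theorem 1.** *Lower bound.* Fix $h\in\Theta$. For $\theta=\theta_i=x_i^\top h$, define the probability densities

$$\nu_{i,\pm}=e^{(\rho\mp\psi)/\tau}g_\pm .$$

Their log ratio is $2(\ell-\psi/\tau)$. Hence $\psi=\Delta$ wherever $\nu_{i,+}>\nu_{i,-}$, and $\psi=-\Delta$ wherever $\nu_{i,+}<\nu_{i,-}$.

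Let $\mathbb E_\pm$ denote expectation when the responses are independent with densities $\nu_{i,\pm}$. Put $\Psi=\sum_i\psi(\theta_i,y_i)$ and $S=\sum_i\rho(\theta_i)$. Then

$$\mathbb E_+\Psi-\mathbb E_-\Psi=\Delta\sum_i\|\nu_{i,+}-\nu_{i,-}\|_1\ \ge\ \mathbb E_+T-\mathbb E_-T .\tag{10}$$

For the inequality, couple each pair of responses so that they differ with probability $\frac12\|\nu_{i,+}-\nu_{i,-}\|_1$. Each differing response moves $T$ by at most $2\Delta$.

A change of measure and Jensen's inequality give

$$\tau\log\mathbb E_he^{-T/\tau}=-S+\tau\log\mathbb E_+e^{(\Psi-T)/\tau}\ge-S+\mathbb E_+(\Psi-T),$$

$$\tau\log\mathbb E_{-h}e^{T/\tau}=-S+\tau\log\mathbb E_-e^{(T-\Psi)/\tau}\ge-S+\mathbb E_-(T-\Psi).$$

By (10), the right sides sum to at least $-2S$. By (3), each left side is at most $R(T,X)+J(h)-a^\top h$. Thus $R(T,X)\ge a^\top h-J(h)-S$ for every $h\in\Theta$.

*Upper bound.* Let $\beta$ be the true parameter. For $b'\in\Theta$, the vector $h=(b'-\beta)/2$ lies in $\Theta$, and convexity gives $J(h)\le\{J(b')+J(\beta)\}/2$. Therefore

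$$\widehat T\le\sup_{b'}Q_D(\beta,b')\le a^\top\beta+J(\beta)+W(\varepsilon).$$

Similarly, taking $h=(\beta-b)/2$ and using that $\psi$ is odd in its second argument,

$$\widehat T\ge\inf_bQ_D(b,\beta)\ge a^\top\beta-J(\beta)-W(-\varepsilon).$$

Since $\varepsilon$ and $-\varepsilon$ have the same law, Lemma 2 completes the proof. ∎

**Remark 1 (Scope of Theorem 1).** For standard normal errors and $\Theta=\mathbb R^p$, replacing $\rho$ by its unclipped form $\tau\theta^2/2$ turns $2\tau r(X)$ into $a^\top(X^\top X+kI)^{-1}a$. Equation (8) is thus a bounded-influence analogue of the Gauss–Markov variance.

The remainder is additive, so (9) is sharp in relative terms only when $r(X)\gg\xi_n$. For example, take standard normal errors, $k=0$, fixed $p$, $\Delta\le\tau$ and $v=a^\top(X^\top X)^{-1}a$. If $(X^\top X)^{-1}a/\tau\in\Theta$, Lemma 1 gives $r(X)\ge v/(2\tau)$. For $v\asymp1/n$ and $\tau=n^{-2/3}$, the two ends of (9) then differ by a factor $1+O(n^{-1/3}\log n)$.

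The next result concerns mean squared error.

**Assumption 2.** *The errors are standard normal and $k=0$. The dimension $p$ is fixed, and $\Theta$ is compact, convex and symmetric with nonempty interior. The rows are drawn independently from a law $G$, independently of the errors, and $\mathbb Exx^\top$ is finite and nonsingular. Finally, $\Delta=\Gamma/n$ with $\Gamma$ fixed, and $\tau=n^{-2/3}$.*

Let $d(\theta)=\mathbb P(|\varepsilon|\le|\theta|)$, and consider the condition

$$a^\top h<\Gamma\,\mathbb E\,d(x^\top h)\qquad\text{for all }h\in\Theta\setminus\{0\}.\tag{11}$$

Let $H(z)=\int_0^z[s]_\Gamma\,ds$ be Huber's loss, and put

$$V(G)=2\sup_{w\in\mathbb R^p}\{a^\top w-\mathbb EH(\varepsilon x^\top w)\}.\tag{12}$$

This is the dual form of the Hampel–Krasker bound for one linear combination.

**Theorem 2 (Asymptotic optimality).** *Let Assumption 2 hold.*

*(i) If the inequality in (11) is strictly reversed at some $h\in\Theta$, no sequence of $\Delta$-stable estimators is consistent at both $h$ and $-h$.*

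*(ii) Under (11), the supremum in (12) is attained at some $w$. Uniformly on compact subsets of the interior of $\Theta$,*

$$\widehat T-a^\top\beta=\frac1n\sum_i[\varepsilon_ix_i^\top w]_\Gamma+o_P(n^{-1/2}),\qquad n\,\mathbb E_\beta(\widehat T-a^\top\beta)^2\to V(G).$$

*(iii) Under (11), for every sequence of $\Delta$-stable estimators and every open ball $B\subset\Theta$,*

$$\liminf_n\ n\sup_{\beta\in B}\mathbb E_\beta(T-a^\top\beta)^2\ge V(G).$$

The estimator does not use $G$. Its influence function is bounded by $\Gamma$, and the same constant bounds its displacement on every data set.

## 5. Application to Good Leverage

As in the simulation design of [1], the good-leverage points lie far out in one direction and follow the model. Let $\|a\|=1$ and place them at $La$. The other rows have law $G_0$, with second-moment matrix $\Sigma_0$, and $v_0=a^\top\Sigma_0^{-1}a$.

Let $E(c)=d(c)^2/\mathbb E[\varepsilon]_c^2$ be the efficiency of Huber's location estimator [15]. As $c$ runs over $(0,\infty)$, $E(c)$ increases from $2/\pi$ to $1$, and $c/d(c)$ increases from $\sqrt{\pi/2}$ to infinity.

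### 5.1. A Fixed Fraction of Leverage Points

Let $G_L$ be the mixture of $G_0$, with weight $1-\delta$, and the point $La$, with weight $\delta\in(0,1)$. The least squares variance is $V_{LS}=\{\delta L^2+(1-\delta)/v_0\}^{-1}$.

**Corollary 1.** *Let $G_0$ satisfy Assumption 2, and let it satisfy (11) with $(1-\delta)\Gamma$ in place of $\Gamma$. Then Theorem 2(ii) and (iii) apply to every $G_L$. Put $\lambda=\sqrt{2/\pi}\,\Gamma\delta L$.*

*(i) If $\lambda\le1$, then $V(G_L)\ge(1-\lambda)^2v_0/(1-\delta)$.*

*(ii) If $\lambda>1$, then $V(G_L)\le1/\{\delta L^2E(c)\}$, where $c/d(c)=\Gamma\delta L$.*

**Proof.** The cluster adds a nonnegative term to the right side of (11), so that condition holds for $G_L$. Since $H(z)\le\min(z^2/2,\Gamma|z|)$,

$$\mathbb EH(\varepsilon x^\top w)\le(1-\delta)w^\top\Sigma_0w/2+\lambda|a^\top w|.$$

Substituting in (12) and maximizing gives (i).

For (ii), let $\chi=(\Gamma/c)[\varepsilon]_c$ on the cluster and $\chi=0$ elsewhere. Then $|\chi|\le\Gamma$, and $\mathbb E\chi\varepsilon x=a$ because $\mathbb E\varepsilon[\varepsilon]_c=d(c)$. The inequality $H(z)\ge\chi z-\chi^2/2$ gives $V(G_L)\le\mathbb E\chi^2=1/\{\delta L^2E(c)\}$. ∎

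The unavoidable loss is therefore concentrated at intermediate distances. At $\lambda=1/2$, no stable estimator has minimax efficiency above $32\Gamma^2\delta/(\pi v_0)$ relative to least squares. As $L\to\infty$, the efficiency of $\widehat T$ tends to one.

ATLAS-Ridge behaves differently. With fixed tuning, its score at the cluster has width $O(L^{-\gamma})$, where $\gamma\ge1$. The cluster then contributes $O(L^{2-3\gamma})$ to both matrices of the sandwich variance in [1, Theorem 1], and the efficiency for $a^\top\beta$ tends to zero. That loss comes from the attenuation rule, since bounded influence alone does not force it.

### 5.2. A Small Cluster

Now take $n$ rows from $G_0$ and $m=m_n$ further rows equal to $L_na$, keeping $\Delta=\Gamma/n$. A second threshold appears, which influence functions do not detect.

**Theorem 3 (Two thresholds).** *Let $G_0$ satisfy Assumption 2 and (11), and give no mass to some ray $\{sa:s\ge s_0\}$, $s_0>0$. Suppose that $m=o(n)$, $L\to\infty$ and $\sqrt{2/\pi}\,\Delta mL\to\lambda\in[0,\infty]$.*

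*(i) If $m=O(\sqrt n)$ or $\lambda<1$, then every sequence of $\Delta$-stable estimators satisfies*

$$\liminf_n\ n\sup_{\beta\in B}\mathbb E_\beta(T-a^\top\beta)^2>0$$

*for every open ball $B\subset\Theta$. If $m=o(\sqrt n)$ or $\lambda=0$, the lower limit is at least $V(G_0)$.*

*(ii) Suppose that $m/\sqrt n\to\infty$ and $\lambda>1$, and fix $c>0$ with $c/d(c)<\lambda\sqrt{\pi/2}$. There is a $\Delta$-stable estimator $T^*$, not depending on $m$ or $L$ and equal to $\widehat T$ on data with no row on the ray, such that*

$$L\sqrt m\,(T^*-a^\top\beta)\to_d N\big(0,1/E(c)\big).$$

*Its mean squared error is $o(1/n)$. Both statements hold uniformly on compact subsets of the interior of $\Theta$.*

Thus $o(\sqrt n)$ good-leverage points give no first-order gain, however remote they are. Above both thresholds the least squares rate is recovered. When $\lambda=\infty$, the efficiency can be made arbitrarily close to one.

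## 6. Conclusions

Under Assumption 1, the cost of bounding the displacement of a complete procedure is given at every design by Equation (8), up to the remainder $\xi_n$. A single estimator pays no more than this at any design. For normal errors, remote good leverage is compatible with bounded influence once the cluster is large enough.

The results have several limitations. The error density is known, apart from its scale in the normal case. The target is one linear combination, so a coefficient vector must be treated coordinatewise. Condition (11) requires $\Gamma$ to exceed the half-range of the target. The boundary case $\lambda=1$ of Theorem 3 is not settled, and no numerical study is reported. It remains open whether the factor $p\log n$ in the remainder is needed, and whether an efficiently computable estimator attains (9).

## Supplementary Materials

### S1. Proof of Lemma 1

Since $\int\sqrt{g_+g_-}\cosh\ell=1$, Equation (5) gives $0\le\rho\le-\tau\log\int\sqrt{g_+g_-}$. The last expression is $\tau\theta^2/2$ for standard normal errors. The bound $\rho\le\Delta$ follows from $\psi\ge-\Delta$.

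Now let $\kappa\le1$, and put

$$\bar\psi=\int\psi g_+=\int|\psi|\sqrt{g_+g_-}\,\sinh|\ell| .$$

Jensen's inequality gives $\rho\le\bar\psi$. With $b=|\psi|/\tau\le\min(|\ell|,1)$,

$$\cosh\ell-\cosh(|\ell|-b)=2\sinh(b/2)\sinh(|\ell|-b/2)\ge\tfrac b4\sinh|\ell| .$$

Hence $\rho\ge\tau(1-e^{-\rho/\tau})\ge\bar\psi/4$.

For standard normal errors and $\theta>0$,

$$\bar\psi=\tau\theta\int_0^\theta\mathbb P(|\varepsilon+s|\le\kappa/\theta)\,ds.$$

If $\theta\le1$, the integrand is of order $\min(1,\kappa/\theta)$. If $\theta\ge1$, the integral is of order $\kappa/\theta$. This proves (6). ∎

### S2. Proof of Lemma 2

Let $F_\theta(z)=e^{\psi(\theta,z-\theta)/\tau}$. This is the projection of $\{g(z-2\theta)/g(z)\}^{1/2}$ onto $[e^{-\kappa},e^\kappa]$, and

$$\mathbb EF_\theta(\varepsilon)=e^{-\rho(\theta)/\tau}\ge e^{-\kappa}.$$

Put $\eta=e^{-\kappa}/n$ and $K=2\mathbb E|\varepsilon|/\eta^2$, so that $\mathbb P(\varepsilon>K)\le\eta^2/4$. Partition the line into $(-\infty,-K)$, $[K,\infty)$ and half-open intervals of length at most $\eta^2/\{2g(0)\}$. The bound $g\le g(0)$ implies $A\ge1/4$, so $M\le8A\eta^{-4}+2\le16A\eta^{-4}$ cut points suffice.

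For a piece $I$ of the partition, let $F_I=\sup_{\theta\in I}F_\theta$. The key estimate is

$$\mathbb EF_I\le\mathbb EF_\theta+\eta\le(1+1/n)\,e^{-\rho(\theta)/\tau}\qquad\text{for all }\theta\in I.\tag{S1}$$

If $I$ is bounded, let $\bar g(z)=\sup_{\theta\in I}g(z-2\theta)$. Unimodality gives $\int\bar g=1+2|I|g(0)\le1+\eta^2$. Projection is 1-Lipschitz, so the Cauchy–Schwarz inequality gives

$$\mathbb E(F_I-F_\theta)\le\int\sqrt{g(z)}\,\sqrt{\bar g(z)-g(z-2\theta)}\,dz\le\eta .$$

If $I=[K,\infty)$, then $g(z-2\theta)\le g(z-2K)$ for $z\le K$ and $\theta\in I$. Therefore

$$\mathbb EF_I\le e^{-\kappa}+\int_{z\le K}\sqrt{g(z)g(z-2K)}\,dz+e^\kappa\eta^2/4\le e^{-\kappa}+\eta/2+\eta/4 .$$

The other half-line is symmetric. This proves (S1).

Group the vectors $h\in\Theta$ into cells according to the pieces that contain $x_1^\top h,\dots,x_n^\top h$. The cells are determined by $nM$ half-spaces of $\mathbb R^p$, so their number satisfies

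$$N\le\sum_{j\le p}\binom{nM}{j}\le(nM+1)^p\le(20An^5e^{4\kappa})^p .$$

If the cell $C$ has pieces $I_1(C),\dots,I_n(C)$, independence gives

$$\mathbb Ee^{W/\tau}\le\sum_C\ \sup_{h\in C}\ e^{\{a^\top h-J(h)\}/\tau}\prod_i\mathbb EF_{I_i(C)} .$$

Apply (S1) with $\theta=x_i^\top h$ inside the supremum. Each term of the sum is then at most $e^{1+r(X)/\tau}$. Finally, $\tau+\tau\log N\le\xi_n$. ∎

### S3. Proof of Theorem 2

**Part (i).** The laws $N(\theta,1)$ and $N(-\theta,1)$ are at total variation distance $d(\theta)$. Coupling the responses gives

$$\mathbb E_hT-\mathbb E_{-h}T\le2\Gamma\,\mathbb Ed(x^\top h)<2a^\top h.$$

On samples of size $n$, the range of $T$ has length at most $2\Gamma$. Consistency would therefore imply convergence of both means, which contradicts the display.

**Existence of $w$.** Since $d(\theta)\le\sqrt{2/\pi}\,|\theta|$ and zero is interior to $\Theta$, condition (11) gives $a^\top w<\Gamma\,\mathbb E|\varepsilon x^\top w|$ for all $w\neq0$. As $H(z)\ge\Gamma|z|-\Gamma^2/2$, the supremum in (12) is attained.

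Put $U=\varepsilon x^\top w$ and $\mu(s)=\mathbb E\varepsilon[s\varepsilon]_\Gamma=s\,\mathbb P(|s\varepsilon|\le\Gamma)$. The function $\mu$ is bounded, continuous and strictly increasing. The first-order condition gives

$$a=\mathbb E\,x\mu(x^\top w),\qquad V(G)=\mathbb E[U]_\Gamma^2>0,\qquad a^\top w=V(G)+\Gamma\,\mathbb E(|U|-\Gamma)_+ .\tag{S2}$$

**Part (ii).** Put $t=n\tau=n^{1/3}$ and $h_0=w/t$. For large $n$, both $\beta+h_0$ and $\beta-h_0$ lie in $\Theta$. Let $P_n$ be the empirical law of $(x_i,\varepsilon_i)$ and $P$ their true law. Define

$$f_u=[x^\top(w+tu)(\varepsilon-x^\top u)]_\Gamma,\qquad Z_n(\varepsilon)=\sup_{u\in\Theta}\{a^\top u+P_nf_u-P_nf_0\}\ge0 .$$

In (7), choose $b=\beta-h_0$ and write $b'=\beta+h_0+2u$ to obtain an upper bound. Choose $b'=\beta+h_0$ and write $b=\beta-h_0-2u$ to obtain a lower bound. In both cases $u\in\Theta$, and

$$-Z_n(-\varepsilon)\le\widehat T-a^\top\beta-P_nf_0\le Z_n(\varepsilon).$$

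These bounds do not involve $\beta$. For the expansion it therefore suffices to show that $Z_n=o_P(n^{-1/2})$.

Let $M_n(u)=a^\top u+Pf_u$. Since $Pf_0=0$,

$$Z_n=\sup_{u\in\Theta}\{M_n(u)+(P_n-P)(f_u-f_0)\}.$$

For real $s$ and $\theta$,

$$\mathbb E[s(\varepsilon-\theta)]_\Gamma=-\int_0^\theta s\,\mathbb P(|s(\varepsilon-z)|\le\Gamma)\,dz .$$

The integrand equals $\mu(s)$ at $z=0$, and both it and its derivative in $z$ are bounded in absolute value by $\Gamma$. With (S2), this gives

$$M_n(u)\le-\mathbb E\,x^\top u\,\{\mu(x^\top w+t\,x^\top u)-\mu(x^\top w)\}+\Gamma\,\mathbb E(x^\top u)^2 .\tag{S3}$$

Fix $\eta>0$. The first expectation in (S3) is nonnegative. For $t\|u\|\ge\eta$ it is at least $c_\eta\|u\|$, where

$$c_\eta=\min_{\|v\|=1}\mathbb E\,x^\top v\,\{\mu(x^\top w+\eta x^\top v)-\mu(x^\top w)\}>0 .$$

There are three ranges of $u$.

1. For $\|u\|\le\eta/t$, (S3) gives $M_n(u)\le O(t^{-2})=o(n^{-1/2})$.
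2. For $\eta/t\le\|u\|\le r_\eta$, with $r_\eta>0$ small enough, it gives $M_n(u)\le-c_\eta\eta/(2t)$.
3. For $u\in\Theta$ with $\|u\|\ge r_\eta$, $M_n(u)$ is eventually below a negative constant. Indeed, if $u_n\to u\ne0$, bounded convergence gives $M_n(u_n)\to a^\top u-\Gamma\,\mathbb Ed(x^\top u)$. This limit is negative by (11), and $\Theta$ is compact.

The functions $[x^\top v(\varepsilon-x^\top u)]_\Gamma$, indexed by $u,v\in\mathbb R^p$, are a monotone transform of members of a finite-dimensional vector space. They form a bounded, pointwise measurable VC-subgraph class, which is Donsker [16, Sections 2.5–2.6]. Thus $(P_n-P)(f_u-f_0)=O_P(n^{-1/2})$ uniformly in $u$.

Since $1/t\gg n^{-1/2}$, ranges 2 and 3 contribute only negative values with probability tending to one. In range 1, $f_u$ is uniformly close to $f_0$ in $L^2(P)$ when $\eta$ is small. Asymptotic equicontinuity, with $\eta\downarrow0$, gives $Z_n=o_P(n^{-1/2})$.

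By the bounded differences inequality [17], every $\Gamma/n$-stable estimator based on $N$ independent observations satisfies

$$\mathbb P(\sqrt n\,|T-\mathbb ET|>z)\le2\exp\{-nz^2/(2N\Gamma^2)\}.\tag{S4}$$

Together with the tightness just proved, this makes $n(\widehat T-a^\top\beta)^2$ uniformly integrable. Convergence of the mean squared error follows.

**Part (iii).** The argument is the van Trees inequality [18] with a split score, related to the score attack of [19]. Fix any $w$, put $U_i=\varepsilon_ix_i^\top w$, and choose levels $c_i\in[0,\infty]$. Let $\mathcal E=\sup_{\beta\in B}\mathbb E_\beta(T-a^\top\beta)^2$. Then

$$a^\top w\le\mathcal E^{1/2}\Big\{I+\sum_i\mathbb E[U_i]_{c_i}^2\Big\}^{1/2}+\Delta\sum_i\mathbb E(|U_i|-c_i)_+ ,\tag{S5}$$

where $I<\infty$ depends only on $B$ and $w$.

To prove this, let $\beta_s=\beta_0+sw$ range over a segment in $B$. Give $s$ a smooth, compactly supported prior density $\varpi$ with Fisher information $I$. Integration by parts gives

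$$a^\top w=\mathbb E\,(T-a^\top\beta_s)\Big(\varpi'(s)/\varpi(s)+\sum_iU_i\Big).$$

Given all variables except $\varepsilon_i$, the difference $U_i-[U_i]_{c_i}$ has mean zero, and $T-a^\top\beta_s$ varies within an interval of length $2\Delta$. Their product therefore has mean at most $\Delta\,\mathbb E(|U_i|-c_i)_+$. The remaining terms $\varpi'/\varpi$ and $[U_i]_{c_i}$ are centered and uncorrelated, so the Cauchy–Schwarz inequality gives (S5).

Now take the maximizer $w$ and $c_i=\Gamma$. By (S2), $\mathcal E\ge V(G)^2/\{I+nV(G)\}$. ∎

### S4. Proof of Theorem 3

**Part (i).** Write $\lambda_n=\sqrt{2/\pi}\,\Delta mL$. Apply (S5) with $c_i=0$ on the cluster, which then contributes $\lambda_n|a^\top w|$ to the last sum.

If $\lambda<1$, take $w=\Sigma_0^{-1}a$ and $c_i=\infty$ on the other rows. This gives $\liminf n\mathcal E\ge(1-\lambda)^2v_0$. If $\lambda=0$, take the maximizer for $G_0$ and $c_i=\Gamma$ on the other rows. This gives $\liminf n\mathcal E\ge V(G_0)$.

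Let $T_0$ be the value of $T$ after the cluster is deleted, so that $|T-T_0|\le m\Gamma/n$. If $m=o(\sqrt n)$, Theorem 2(iii) applied to $T_0$ gives the bound $V(G_0)$.

If $m\le K\sqrt n$, put $b=K\Gamma+1$ and consider the parameters $\beta_0\pm ba/\sqrt n$ in $B$. The two laws of the remaining data have Kullback–Leibler divergence $\mathcal K=2b^2a^\top\Sigma_0a$. By the two-point inequality [20, Theorem 2.2], under one of them $|T_0-a^\top\beta|\ge b/\sqrt n$ with probability at least $e^{-\mathcal K}/4$. On that event $|T-a^\top\beta|\ge1/\sqrt n$.

**Part (ii).** The construction uses the distance to instability, an idea of Dwork and Lei [21]. Split a data set into the part $C$ on the ray and the remainder $D_0$. Let $\tilde b(C)$ be the midpoint of the zero set of the nonincreasing function

$$S_C(b)=\sum_{(sa,y)\in C}[y-sb]_c ,$$

with $\tilde b(\emptyset)=0$. An *edit* is an insertion or deletion on the ray. Call $C$ *fragile* if it is empty or some single edit changes $\tilde b$ by more than $\Delta$. Let $q(C)$ be the least number of edits that produces a fragile set. For each size of $C$, these functions are semialgebraic and hence measurable. Define

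$$T^*=\operatorname{median}\{\widehat T(D_0)-\Delta q(C),\ \tilde b(C),\ \widehat T(D_0)+\Delta q(C)\}.$$

An insertion off the ray moves each of the three arguments by at most $\Delta$. An insertion on the ray changes $q$ by at most one. If either of the two sets is not fragile, it also changes $\tilde b$ by at most $\Delta$. If both are fragile, both estimates equal $\widehat T(D_0)$. Hence $T^*$ is $\Delta$-stable.

Put $\theta=a^\top\beta$. Choose $\eta\in(0,c)$ and then $\eta'>0$ so small that $\omega=d(c-\eta)-2\eta'$ satisfies

$$\omega>0,\qquad c/\omega<\lambda\sqrt{\pi/2},\qquad 2c\eta'<\eta\omega .$$

With probability tending to one, $|S_C(\theta)|\le c\eta'm$, and at least $(\omega+\eta')m$ cluster errors satisfy $|\varepsilon_j|\le c-\eta$.

On this event, let $C'$ be any set within $\eta'm$ edits of $C$. It is nonempty, $|S_{C'}(\theta)|\le2c\eta'm$, and $S_{C'}$ has slope at most $-\omega mL$ on the interval $|b-\theta|\le\eta/L$. It therefore has a unique zero, which lies in that interval.

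If two such sets differ by one edit, their functions differ by at most $c$. Their zeros then differ by at most $c/(\omega mL)$, which is below $\Delta$ for large $n$. Consequently $q(C)\ge\eta'm-1$, and $\sqrt n\,\Delta q(C)\to\infty$ in probability.

The statistic $L\tilde b(C)$ is Huber's location estimator for the cluster responses, so $L\sqrt m\,(\tilde b-\theta)\to_dN(0,1/E(c))$ by [15]. Since $mL^2/n\to\infty$, this error is $o_P(n^{-1/2})$. Theorem 2(ii) gives $\widehat T(D_0)-\theta=O_P(n^{-1/2})$. Hence $T^*=\tilde b(C)$ with probability tending to one, uniformly on the stated compact sets. Finally, (S4) with $N=n+m$ turns the $o_P(n^{-1/2})$ error into a mean squared error of $o(1/n)$. ∎

## References

1. Junaid, M.; Dar, I.S.; Iftikhar, H.; Qureshi, M.; Rodrigues, P.C. An adaptive generalized M-ridge estimator with bounded influence for contaminated multicollinear data. *Stats* **2026**, *9*, 124.
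2. Krasker, W.S. Estimation in linear regression models with disparate data points. *Econometrica* **1980**, *48*, 1333–1346.
3. Hampel, F.R.; Ronchetti, E.M.; Rousseeuw, P.J.; Stahel, W.A. *Robust Statistics: The Approach Based on Influence Functions*; Wiley: New York, NY, USA, 1986.
4. Huber, P.J. Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* **1968**, *10*, 269–278.
5. Rieder, H. A finite-sample minimax regression estimator. *Statistics* **1989**, *20*, 211–221.
6. Stefanski, L.A. A note on high-breakdown estimators. *Stat. Probab. Lett.* **1991**, *11*, 353–358.
7. Chakraborty, A.; Luo, Y.; Barber, R.F. Stability and accuracy trade-offs in statistical estimation. *arXiv* **2026**, arXiv:2601.11701.
8. Iverson, V.; Kamath, G.; Mouzakis, A.; Smith, A. Robust statistical estimators with bounded empirical sensitivity. *arXiv* **2026**, arXiv:2605.21860.
9. McMillan, A.; Smith, A.; Ullman, J. Instance-optimal differentially private estimation. *arXiv* **2022**, arXiv:2210.15819.
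10. Huber, P.J. A robust version of the probability ratio test. *Ann. Math. Stat.* **1965**, *36*, 1753–1758.
11. Canonne, C.L.; Kamath, G.; McMillan, A.; Smith, A.; Ullman, J. The structure of optimal private tests for simple hypotheses. In *Proceedings of STOC*, 2019.
12. Juditsky, A.B.; Nemirovski, A.S. Nonparametric estimation by convex programming. *Ann. Stat.* **2009**, *37*, 2278–2300.
13. Audibert, J.-Y.; Catoni, O. Robust linear least squares regression. *Ann. Stat.* **2011**, *39*, 2766–2794.
14. Baraud, Y.; Birgé, L.; Sart, M. A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **2017**, *207*, 425–517.
15. Huber, P.J. Robust estimation of a location parameter. *Ann. Math. Stat.* **1964**, *35*, 73–101.
16. van der Vaart, A.W.; Wellner, J.A. *Weak Convergence and Empirical Processes*; Springer: New York, NY, USA, 1996.
17. McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*; Cambridge University Press: Cambridge, UK, 1989; pp. 148–188.
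18. Gill, R.D.; Levit, B.Y. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1995**, *1*, 59–79.
19. Cai, T.T.; Wang, Y.; Zhang, L. Score attack: A lower bound technique for optimal differentially private learning. *arXiv* **2023**, arXiv:2303.07152.
20. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
21. Dwork, C.; Lei, J. Differential privacy and robust statistics. In *Proceedings of STOC*, 2009.
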